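# Worst-Case Speed of the Barycentric Algorithm for Size-and-Cost Constrained D-optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard multiplicative algorithm computes an approximate D-optimal design on $n$ points with efficiency $1-\epsilon$ in $O(\epsilon^{-1}\ln n)$ iterations. We ask whether a similar guarantee holds for the barycentric algorithm of Harman and Benková, which handles simultaneous size and cost constraints. For normalized costs different from one, and the usual initial design, the answer depends on the number of distinct costs. With two costs, $O(\epsilon^{-3/2}\ln n)$ iterations always suffice. With any three fixed costs lying on both sides of one, and any fixed number $m\ge 6$ of parameters, $\exp(\Omega(\epsilon^{-1/7}))\ln n$ iterations can be necessary when $\epsilon$ is small and $\ln n\ge\epsilon^{-2}$. If the costs may be arbitrarily close to one, then, for every fixed $m$, the time needed to reach efficiency $1/2$ can be a tower of twos of height linear in $n$.

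## 1. Introduction

Consider a regression experiment on a design space $\mathcal X$ of $n$ points, with non-zero regressors $\mathbf f(x)$ spanning $\mathbb R^m$ and normalized costs $c_x>0$. An approximate design is a vector $\mathbf w$ of non-negative weights. Its quality is measured by
$$\phi(\mathbf w)=\det{}^{1/m}\mathbf M(\mathbf w),\qquad \mathbf M(\mathbf w)=\sum_x w_x\mathbf f(x)\mathbf f^\top(x).$$

Harman and Benková [7] maximize $\phi$ subject to $\sum_x w_x\le1$ and $\sum_x c_xw_x\le 1$. We say that *both constraints bind* if no design that is optimal under just one of them satisfies the other. In that case, as shown in [7], it suffices to maximize $\phi$ on
$$\mathbb Q=\Big\{\mathbf w\ge\mathbf 0:\ \sum_x w_x=1,\ \sum_x c_xw_x=1\Big\}.$$
Let $\mathbf w^*$ be a maximizer on $\mathbb Q$, and let $\mathrm{eff}(\mathbf w)=\phi(\mathbf w)/\phi(\mathbf w^*)$.

We assume that no cost equals one, and that $\mathcal X_+=\{x:c_x>1\}$ and $\mathcal X_-=\{x:c_x<1\}$ are non-empty. The letters $i$ and $j$ denote points of $\mathcal X_+$ and $\mathcal X_-$, respectively. With $\delta_x=|c_x-1|$, the vertices of $\mathbb Q$ are
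$$\mathbf q^{(i,j)}=(\delta_j\mathbf e_i+\delta_i\mathbf e_j)/(\delta_i+\delta_j).$$
Their average, which is the initial design used in [7], will be called the *central design*.

Let $\mathbb Q_{++}$ be the set of strictly positive designs in $\mathbb Q$. For $\mathbf w\in\mathbb Q_{++}$ put
$$S=\sum_i\delta_iw_i=\sum_j\delta_jw_j,\qquad p_x=\frac{\delta_xw_x}{S},\qquad d_x=\mathbf f^\top(x)\mathbf M^{-1}(\mathbf w)\mathbf f(x),$$
$$G_{ij}=\frac{\delta_jd_i+\delta_id_j}{m(\delta_i+\delta_j)}=\frac1m\operatorname{tr}\big(\mathbf M^{-1}(\mathbf w)\mathbf M(\mathbf q^{(i,j)})\big).$$
One iteration of the *barycentric algorithm* replaces $\mathbf w$ by $\mathbf w'$, where
$$w_x'=w_x\Gamma_x,\qquad \Gamma_i=\sum_jp_jG_{ij},\qquad\Gamma_j=\sum_ip_iG_{ij}.\tag{1}$$
Equivalently, $\mathbf w'=\sum_{i,j}\tilde w_{ij}G_{ij}\mathbf q^{(i,j)}$, where $\tilde w_{ij}=(\delta_i+\delta_j)w_iw_j/S$ are barycentric coordinates of $\mathbf w$.

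We use three facts from [6, 7]. The iteration preserves $\mathbb Q_{++}$ and does not decrease $\phi$. A design is optimal if and only if $G_{ij}\le 1$ for all $i,j$. Finally, $\mathrm{eff}(\mathbf w)\ge1/\max G_{ij}$.

The subject of this paper is the number
$$T(\epsilon)=\inf\{t:\mathrm{eff}(\mathbf w^{(t)})\ge1-\epsilon\},$$
where $\mathbf w^{(t)}$ are the iterates, computed in exact arithmetic. Several lines of earlier work bear on it.

First, the algorithm itself is studied in [6] and [7]. These papers concern monotonicity and convergence, and [7] examines the speed on randomly generated problems. We know of no worst-case bound on $T(\epsilon)$, upper or lower.

Second, much is known about the standard multiplicative algorithm, which has only the size constraint. Yu [10] analyzed its local rate. Cohen, Cousins, Lee and Yang [3] and Zhao [12] obtained global rates of order $\ln n/t$. In the form given by Chu and Li [2], $t$ iterations from the uniform design yield $-\ln\mathrm{eff}\le\ln n/t$, whatever the regressors are. Since (1) is the constrained counterpart of this algorithm, one may expect a similar bound.

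Finally, exponential lower bounds are known for fictitious play [9] and for multiplicative weights [1] in games with identical interests. Our examples share one idea with them: a weight that has decreased for a long time needs a long time to recover. Those constructions rely on a freely chosen, non-concave payoff. Here the criterion is concave, and the delay must come from the cost constraint.

We show that, for $m\ge6$ and a prescribed set of costs not containing one, a bound polynomial in $\ln n$ and $1/\epsilon$ exists precisely when that set has two elements. Section 2 gives the upper bound and Section 3 states the lower bounds. Section 4 constructs the slow problems with three costs, and Section 5 contains further remarks. The longer proofs are collected in Section 6.

The following example shows that the expensive points control how fast weight moves among the cheap ones.

**Example 1.** Let $m=1$, and let all points of $\mathcal X_-$ cost $1/2$. Suppose that $N$ of them have $f^2=1$ and one has $f^2=1+H$. Let $r$ be the share of the latter in the weight of $\mathcal X_-$. Put $\eta_i=\delta_i/(\delta_i+1/2)$ and $v_i=(1-\eta_i)f^2(i)+\eta_i$. Then (1) becomes
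$$p_i'\propto p_i(v_i+\eta_iHr),\qquad \frac{r'}{1-r'}=\frac r{1-r}\Big(1+H\frac{\sum_i p_i\eta_i}{\sum_i p_iv_i}\Big).\tag{2}$$
Moreover, $\phi(\mathbf w)\le\max_i(v_i+\eta_iHr)$ and $\phi(\mathbf w^*)=\max_i(v_i+\eta_iH)$. The central design has $p_i\propto\eta_i$ and $r/(1-r)=1/N$.

Take $H=9$, $N=1000$, and three groups of expensive points.

| Group | Number of points | Cost | $f^2$ | $v+\eta Hr$ for $r\le0.05$ |
|---|---|---|---|---|
| 0 | 1 | $10.5$ | $11$ | $[1.5,\,1.93]$ |
| 1 | 1000 | $1.005$ | $3$ | $[2.98,\,3]$ |
| 2 | 1 | $1+10^{-9}$ | $4.5$ | $[4.49,\,4.5]$ |

Start from the central design. While $r\le0.05$, the total $p$-weights of groups 0 and 1 are at most $0.1\cdot0.65^t$ and $\min(1,10^{10}\,0.67^t)$. Hence $\sum_i p_iv_i>2.8$, and the sum of $\sum_i p_i\eta_i$ over $10^8$ iterations is at most $0.29+0.62+0.2$. By induction, $r\le e^{3.6}/1000<0.05$ throughout these iterations.

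Thus $\phi\le4.5$, whereas $\phi(\mathbf w^*)=10.05$. After $10^8$ iterations the efficiency is still below $0.45$. For comparison, on any $2003$ points the standard algorithm reaches efficiency $0.99$ in fewer than $800$ iterations.

## 2. Theoretical results for two costs

In this section the cost is constant on $\mathcal X_+$ and on $\mathcal X_-$. The total weights $W_\pm$ of these sets are then fixed on $\mathbb Q$. So we are in the stratified setting of [6] with two strata; see Section 5.3 of [7].

For $x\in\mathcal X_\pm$ put $g_x=W_\pm d_x/m$, and let $s_\pm=\sum_{x\in\mathcal X_\pm}p_xg_x$. Then
$$s_++s_-=1,\qquad G_{ij}=g_i+g_j,\qquad \Gamma_x=g_x+s_\mp\quad(x\in\mathcal X_\pm).$$
Let $\pi_\pm$ and $p_x^*$ be the values of $s_\pm$ and $p_x$ at $\mathbf w^*$. Iteration (1) is symmetric in $\mathcal X_+$ and $\mathcal X_-$, so we may assume that $\pi_+\ge1/2$.

Following the classical argument of Csiszár and Tusnády [4], we track the logarithms of the weights on the optimal support. Their increments are
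$$\Psi_\pm(\mathbf w)=\sum_{x\in\mathcal X_\pm}p_x^*\ln\Gamma_x(\mathbf w),\qquad\Psi=\Psi_++\Psi_-.$$
For the standard algorithm, the analogous increment is at least $-\ln\mathrm{eff}(\mathbf w)$. Here this fails, and the two strata have to be weighted unequally.

**Proposition 1.** *Assume two costs and $\pi_+\ge1/2$. Let $\epsilon\in(0,1)$, and let $\mathbf w\in\mathbb Q_{++}$ satisfy $\mathrm{eff}(\mathbf w)<1-\epsilon$. Then*
$$\Psi_+(\mathbf w)+\frac{512}{\epsilon}\Psi(\mathbf w)\ge\frac{\sqrt\epsilon}{24}.$$

**Theorem 1.** *Assume that the costs take two values, one on each side of $1$. For all regressors, all $\mathbf w^{(0)}\in\mathbb Q_{++}$ and all $\epsilon\in(0,1)$,*
$$T(\epsilon)\le25000\,\epsilon^{-3/2}L,\qquad L=\ln\big(1/\min_xw_x^{(0)}\big).$$
*For the central design, one can take $L=\ln n$.*

*Proof.* For every $T$,
$$\sum_{t<T}\Psi_\pm(\mathbf w^{(t)})=\sum_{x\in\mathcal X_\pm}p_x^*\ln(w_x^{(T)}/w_x^{(0)})\le L.$$
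For the central design this uses $w_x^{(0)}=W_\pm/|\mathcal X_\pm|$. If $T\le T(\epsilon)$, Proposition 1 gives $T\sqrt\epsilon/24\le(1+1024/\epsilon)L$. ∎

## 3. Lower bounds for the barycentric algorithm

A third cost changes the behaviour of the algorithm, even if it is very close to one of the other two.

**Theorem 2.** *Fix $m\ge6$ and three distinct positive costs, different from $1$ and not all on the same side of $1$. There is $\gamma>0$ such that the following holds for all sufficiently large integers $K$ and all $\Sigma\ge K^9$. In each of the two settings below there is a problem with these costs, in which both constraints bind, such that*
$$T(K^{-7})\ge\Sigma K^8e^{\gamma K}.$$

*(i) There are $2^m(K+4)$ design points, and the algorithm starts from a suitable design with all weights at least $2^{-m}e^{-\Sigma K^2}$.*

*(ii) There are at most $e^{3\Sigma K^2}$ design points, and the algorithm starts from the central design.*

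Take $\Sigma=K^9$ in (i). Then $1/\epsilon$ and the number $L$ of Theorem 1 are polynomial in $n$, but the number of iterations is exponential in $n$. Part (ii) gives the announced dichotomy.

**Corollary 1.** *Fix $m\ge6$ and a set $C\subset(0,\infty)\setminus\{1\}$ with elements on both sides of $1$. Consider problems with costs from $C$, started from the central design. Then $T(\epsilon)$ is bounded by a polynomial in $\ln n$ and $1/\epsilon$ if and only if $|C|=2$.*

*If $|C|\ge3$, then for all sufficiently small $\epsilon$ and all $n$ with $\ln n\ge\epsilon^{-2}$, some problem with at most $n$ points has*
$$T(\epsilon)\ge\exp(\gamma\epsilon^{-1/7}/2)\ln n,$$
*where $\gamma>0$ depends only on $C$ and $m$.*

*Proof.* For $|C|=2$ use Theorem 1. Otherwise apply Theorem 2(ii) with $K=\lfloor\epsilon^{-1/7}\rfloor$ and $\Sigma=\ln n/(3K^2)$. For $\epsilon=(\ln n)^{-1/2}$, the resulting bound eventually exceeds every power of $\ln n$. ∎

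If the costs may depend on $n$, the mechanism of Example 1 can be repeated on successively finer scales. Let $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$.

**Theorem 3.** *For each $\alpha\in(0,1/2]$ there is an integer $N$ with the following property. For all $m,K\ge1$ there is a problem with $n=m(N+K+2)$ points, in which both constraints bind, such that the iterates from the central design satisfy $\mathrm{eff}(\mathbf w^{(t)})<\alpha$ for all $t\le\tau_K$. The smallest $\delta_x$ in this problem is of order $\tau_K^{-3}$.*

## 4. A family of slow problems

We now construct the problems of Theorem 2. Assume that two of the costs exceed one. The other case is obtained by exchanging $\mathcal X_+$ and $\mathcal X_-$.

The design points are grouped into *types*. A type $x$ has a cost $c_x$ and a vector $\boldsymbol\mu_x\in(0,\infty)^m$. It consists of $N_x$ copies of each of the $2^m$ regressors $(\pm\sqrt{\mu_{x1}},\dots,\pm\sqrt{\mu_{xm}})^\top$.

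Suppose that the weights are constant within types, and let $w_x$ now denote the total weight of type $x$. Then $\mathbf M(\mathbf w)$ is diagonal, with diagonal $\boldsymbol\mu(\mathbf w)=\sum_xw_x\boldsymbol\mu_x$, and $d$ is constant within types. Hence the weights stay constant within types, and the totals obey (1). From now on we work with the totals.

The types are $0,1,\dots,K$ and $\mathsf a,\mathsf b,\mathsf s$. Their costs are:

- $1+\delta_{\mathsf a}$ for $\mathsf a$ and the even types;
- $1-\delta_{\mathsf b}$ for $\mathsf b$ and the odd types;
- $1+\delta_{\mathsf s}$ for $\mathsf s$, where $\delta_{\mathsf s}<\delta_{\mathsf a}$.

The speeds of the even and the odd class will be
$$\eta_+=\frac{\delta_{\mathsf b}}{\delta_{\mathsf a}+\delta_{\mathsf b}},\qquad \eta_-=\sum_ip_i\frac{\delta_i}{\delta_i+\delta_{\mathsf b}}.$$
The constraints give
$$S=\frac{\delta_{\mathsf a}\delta_{\mathsf b}}{\delta_{\mathsf a}+\delta_{\mathsf b}}\Big(1-\Big(1-\frac{\delta_{\mathsf s}}{\delta_{\mathsf a}}\Big)w_{\mathsf s}\Big).$$
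Thus $p_{\mathsf s}$ is an increasing function of $w_{\mathsf s}$ alone, and $\eta_-=\eta_-(w_{\mathsf s})$ is continuous and strictly decreasing. This is the role of the third cost.

For $\zeta>0$ define $\bar\eta$ and $\theta>0$ by
$$\eta_-(\zeta)=(1+\theta)\bar\eta,\qquad\eta_-(3\zeta)=(1-\theta)\bar\eta.$$
Fix $\zeta$, depending only on the costs, so small that $\theta\le1/3$ and the following holds. Any non-negative weights of total at most $6\zeta$ on the types other than $\mathsf a,\mathsf b$ are completed to a design in $\mathbb Q$ by weights $w_{\mathsf a},w_{\mathsf b}\ge\zeta$.

Write $\omega_x=w_x/\zeta$. Define affine functions $\ell$ and $\mathbf y=(y_0,y_1,y_2,y_+,y_-)^\top$ of $\mathbf w$ by
$$\ell=3\sum_kk\omega_k,\qquad y_0=\sum_k(-1)^kk^2\omega_k,\qquad y_1=K(\omega_{\mathsf s}-2-y_0),$$
$$y_2=K^2\sum_k(-1)^kk\omega_k,\qquad y_+=K^3\Big(\sum_{k\text{ even}}\omega_k-1\Big),\qquad y_-=K^3\Big(\sum_{k\text{ odd}}\omega_k-1\Big).$$
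Let $\nu=K^{-4}$. Since $m\ge6$, there is an $m\times5$ matrix $\mathbf U$ with $\mathbf U^\top\mathbf 1=\mathbf 0$ and $\mathbf U^\top\mathbf U=m\mathbf I$. Put
$$\boldsymbol\mu_x=\Big(\frac{1+c_x}2+\nu^2\ell(\mathbf e_x)\Big)\mathbf 1+\nu\mathbf U\mathbf y(\mathbf e_x).$$
This vector equals $\frac12(1+c_x)\mathbf 1+O(1/K)$, so it is positive for large $K$. On $\mathbb Q$,
$$\boldsymbol\mu(\mathbf w)=(1+\nu^2\ell(\mathbf w))\mathbf 1+\nu\mathbf U\mathbf y(\mathbf w).\tag{3}$$

The initial design is built from the parabolas $L_+^{(0)}(z)=-\Sigma z(z-2)$ and $L_-^{(0)}(z)=-\Sigma(z^2-1)$:
$$\omega_k=\tfrac12e^{\eta_+L_+^{(0)}(k)}\ \ (k\text{ even}),\qquad\omega_k=e^{\bar\eta L_-^{(0)}(k)}\ \ (k\text{ odd}),\qquad\omega_{\mathsf s}=3.\tag{4}$$
The weights of $\mathsf a$ and $\mathsf b$ are determined by the constraints.

Informally, the algorithm maximizes $\ell-|\mathbf y|^2/2$. The penalties force the even and the odd class to carry probability distributions with a common mean, and $\ell$ pushes this mean upwards. The logarithms of the weights in each class stay close to a parabola. Whenever the mean passes an integer, one parabola hands half of its curvature to the other. The penalty $y_1$ sets $\eta_-$ so that more curvature is received than is given, in both directions. The total curvature therefore grows geometrically, and so does the time between consecutive integers.

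## 5. Additional remarks

### 5.1. Removal of redundant points

The rules in Theorem 2 of [7] can delete a point only if some $G_{ij}$ is smaller than
$$1+\frac e2-\frac12\sqrt{e(4+e-4/m)},\qquad e=m(\max G_{ij}-1)\ge m(1/\mathrm{eff}-1).$$
For $m\ge2$, this threshold is at most $1+e/2-\sqrt{e(2+e)}/2$, which decreases in $e$.

During the iterations counted in our Theorem 2, we have $e\ge K^{-7}$. The threshold is then at most $1-K^{-7/2}/2$, while Step 2 of the proof gives $G_{ij}=1+O(K^{-9/2})$. In Theorem 3 with $m\ge2$, we have $e\ge2$. The threshold is then below $0.6$, while $G_{ij}\ge1.1/1.6$. In both cases no point is deleted, so the lower bounds also hold with these rules in use.

### 5.2. Perturbation of unit costs

To guarantee convergence, [7] suggests a slight increase of any cost that equals one. Example 1 shows that this can be harmful. If group 2 has cost exactly one, it drops out of (2), and the odds $r/(1-r)$ grow by more than $2.9\%$ in every iteration. With the cost $1+10^{-9}$, they remain small for $10^8$ iterations.

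### 5.3. A safeguard

The slow problems are not hard in themselves, as the classical vertex-direction argument shows (cf. [8, 11]). Let $m\ge2$ and $\mathrm{eff}(\mathbf w)<1-\epsilon$, so that $G_{ij}>1+\epsilon$ for some $i,j$. Move towards $\mathbf q^{(i,j)}$ with step length $\beta=\epsilon/(m(1+\epsilon)-1)$. The determinant is multiplied by at least
$$(1-\beta)^{m-1}(1+\epsilon)\ge e^{\epsilon^2/8}.$$
The central design has efficiency at least $n^{-2}$. Hence, if such a step is inserted after each barycentric iteration, $O(m\epsilon^{-2}\ln n)$ iterations suffice for arbitrary costs.

### 5.4. Remaining cases

We do not claim that the exponents $3/2$ and $1/7$ are sharp. The dichotomy is left open for $m\le5$, and for three costs of which the middle one equals one. We also do not know whether fixed costs and the central design can force a number of iterations exponential in $n$ for an accuracy polynomial in $1/n$.

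## 6. Appendix

### Proof of Proposition 1

Reparametrize the model so that $\mathbf M(\mathbf w^*)=\mathbf I$. Optimality gives $\max_ig_i(\mathbf w^*)+\max_jg_j(\mathbf w^*)\le\pi_++\pi_-$. Hence
$$g_x(\mathbf w^*)=W_\pm|\mathbf f(x)|^2/m\le\pi_\pm\qquad(x\in\mathcal X_\pm),$$
with equality on the support of $\mathbf w^*$.

Choose a vector $\mathbf v$ uniformly from an orthonormal eigenbasis of $\mathbf M(\mathbf w)$, and let $\mu$ be its eigenvalue. Given $\mathbf v$, draw independent signs $I$ and $J$ with
$$\Pr(I=\pm\mid\mathbf v)=\sum_{x\in\mathcal X_\pm}w_x^*(\mathbf v^\top\mathbf f(x))^2,\qquad \Pr(J=\pm\mid\mathbf v)=\frac1\mu\sum_{x\in\mathcal X_\pm}w_x(\mathbf v^\top\mathbf f(x))^2.$$
Then $\Pr(I=\pm)=\pi_\pm$, $\Pr(J=\pm)=s_\pm$ and $E[\mu;J=\pm]\le\pi_\pm$. In particular, $E\mu\le1$. Also,
$$\lambda:=-\ln\mathrm{eff}(\mathbf w)=-E\ln\mu>\epsilon.$$

For $x\in\mathcal X_\pm$ in the support of $\mathbf w^*$, the number $g_x(\mathbf w)$ is an average of the values $\pi_\pm/\mu$, with weights $(\mathbf v^\top\mathbf f(x))^2/|\mathbf f(x)|^2$. Jensen's inequality therefore yields
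$$\Psi_\pm\ge E[Z;I=\pm],\qquad Z=\pi_I^{-1}\ln(\pi_I/\mu+s_{-I}).$$

Define
$$\Delta=s_+-\pi_+,\qquad\rho_\pm=\frac{s_\pm}{\pi_\pm},\qquad\chi=\frac{\Delta^2}{\max(s_+,\pi_+)\max(s_-,\pi_-)}\le1.$$
Let $a=\Pr(J=+\mid I=+)$ and $b=\Pr(J=-\mid I=-)$. Then
$$P:=\Pr(I=J)=\pi_+a+\pi_-b,\qquad s_+=\pi_+a+\pi_-(1-b).$$
We will prove three inequalities:

- (a) $\Psi\ge P\chi/4$;
- (b) $\Psi\ge\lambda-8\chi$ if $\chi\le1/8$;
- (c) $\Psi_+\ge\sqrt\chi/6-8P$.

They imply the proposition. If $\chi\ge\epsilon/16$, then $512\Psi/\epsilon\ge8P$ by (a), and we add (c). If $\chi<\epsilon/16$, then $512\Psi/\epsilon\ge256$ by (b), while $\Psi_+\ge-8$.

The proofs of (a) and (b) do not use the assumption $\pi_+\ge1/2$. By symmetry we may take $\Delta\ge0$ in them, so that $\chi=\Delta^2/(s_+\pi_-)$.

*Proof of (a).* Let $\Lambda=\rho_J\mu$, so that $E[\Lambda;J=\pm]\le s_\pm$. By concavity of the logarithm,
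$$\begin{aligned}
Z&=\pi_I^{-1}\ln(s_I/\Lambda+s_{-I})\ge-\rho_I\ln\Lambda\ge\rho_I-\rho_I\ln\rho_I-\Lambda&&\text{if }I=J,\\
Z&=\pi_I^{-1}\ln\big(\rho_J(\pi_I/\Lambda+\pi_J)\big)\ge\pi_I^{-1}\ln\rho_J+1-\Lambda&&\text{if }I\ne J.
\end{aligned}\tag{5}$$
Taking expectations gives $\Psi\ge\Phi$, where
$$\Phi=(a-b)\Delta+(1-b-as_+)\ln\rho_++(1-a-bs_-)\ln\rho_-.$$

Put $u=\rho_+\rho_-$ and $\psi(v)=\ln v-1+1/v$. Direct substitution shows that
$$1-\frac1u=-\frac{\Delta(\pi_+a-\pi_-b)}{s_+s_-},\qquad as_--bs_+=(1-a-b)(\pi_+a-\pi_-b).$$
These identities give
$$\Phi=(1-a-b)\psi(u)+as_-\psi(\rho_+)+bs_+\psi(\rho_-).\tag{6}$$
We will also use the elementary bounds
$$\ln v\le v-1-\frac{(v-1)^2}{2\max(v,1)},\qquad\psi(v)\ge\frac{(v-1)^2}{2v\max(v,1)}.\tag{7}$$

For fixed $s_\pm$ and $\pi_\pm$, the pair $(a,b)$ lies on a segment in $[0,1]^2$, and both $\Phi$ and $P$ are affine in $(a,b)$. It suffices to check the endpoints. One endpoint is $(1,\rho_-)$, and the other has $b=0$ or $a=0$.

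At $(1,\rho_-)$, the first bound in (7) and $1-\rho_-=\Delta/\pi_-$ give
$$\begin{aligned}\Phi&=(1-\rho_-)\Delta-\rho_-(\pi_+\ln\rho_++s_-\ln\rho_-)\\
&\ge\frac{\Delta^2}{\pi_-}\Big(1-\rho_-+\frac{\rho_-^2}2\Big)+\frac{\rho_-\Delta^2}{2s_+}\ge\frac{\Delta^2}{2\pi_-}+\frac{s_-\Delta^2}{2\pi_-s_+}=\frac\chi2.\end{aligned}$$

If $b=0$, then $P=\pi_+a$, $s_+=\pi_-+P$, $s_-=\pi_+-P$, and $u=1-a\Delta/\pi_-=(1-a)s_+/\pi_-$. By (6) and (7),
$$\Phi\ge\frac{a\chi}2\Big(a+\frac{s_-\pi_-}{s_+}\Big)\ge\frac{a\chi}2(a+s_--a\pi_-)=\frac{P\chi}2.$$
The second inequality uses $s_-\pi_+\le s_+\pi_-$.

If $a=0$, then $P=\pi_-b$, $s_+=\pi_-(1-b)$, and $1-1/u=b\Delta/((1-b)s_-)$. Since $s_-\le\pi_-$, the same formulas give
$$\Phi\ge\frac{b^2\chi}2+\frac{P\chi(1-b)^2}2\ge\frac{P\chi}2\big(b+(1-b)^2\big)\ge\frac{3P\chi}8.$$

*Proof of (b).* Concavity gives $Z\ge-\ln\mu+(\pi_{-I}/\pi_I)\ln\rho_{-I}$. Using $\ln v\ge1-1/v$, we obtain
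$$\Psi\ge\lambda+\pi_+\ln\rho_++\pi_-\ln\rho_-\ge\lambda-\frac{\Delta^2}{s_+s_-}=\lambda-\frac\chi{\rho_-}.$$
This settles the case $\rho_-\ge1/2$.

If $\rho_-<1/2$, then $\chi\ge\Delta(1-\rho_-)\ge\Delta/2\ge\pi_-/4$. Since $\chi\le1/8$, we get $\pi_+\ge1/2$. Replacing $s_{-I}$ by $\pi_{-I}$ in $Z$ increases $Z$ by at most $\Delta\mu/\pi_+^2\le4\Delta\mu$, and the resulting quantity is at least $-\ln\mu$. Thus $\Psi\ge\lambda-4\Delta\ge\lambda-8\chi$.

*Proof of (c).* By Jensen's inequality,
$$\Psi_+\ge E[\ln(\pi_+/\mu)\mid I=+]\ge\ln\pi_+^2\ge-\ln4.$$
This proves (c) for $P>1/4$.

Let $P\le1/4$. Then $a\le1/2$ and $s_-\ge\pi_+(1-a)\ge1/4$. Therefore $\chi\le8\Delta^2$, and $\sqrt\chi/6\le|\Delta|/2$. On $\{I=J=+\}$ use $Z\ge-\pi_+^{-1}\ln4\ge-3$. On $\{I=+,J=-\}$ use (5). The result is
$$\Psi_+\ge-3\pi_+a+(1-a)\ln\rho_--\pi_-b\ge-(1-a)\Delta/s_--3P.$$
If $\Delta\le0$, this is at least $|\Delta|/2-3P$. If $\Delta>0$, then $\Delta\le\pi_+a\le P$, because $\pi_-\le\pi_+$. The bound is then at least $-7P\ge\Delta/2-8P$. ∎

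### Proof of Theorem 2

We use the construction of Section 4. The initial design may be any design in $\mathbb Q$ that is constant within types and whose type weights agree with (4) up to factors $1+O(K^{-4})$.

All asymptotic symbols refer to $K\to\infty$ and are uniform in $t$, $k$ and $\Sigma\ge K^9$. Put
$$h=\nu^2/\zeta,\qquad R(t)=2\Sigma+\theta ht.$$
Functions of vectors act componentwise, and $\langle\cdot\rangle$ denotes the mean of the components.

*Step 1: the criterion.* By (3), the vector $\mathbf z=\boldsymbol\mu(\mathbf w)-\mathbf 1$ is $O(1/K)$ on $\mathbb Q$. It satisfies $\langle\mathbf z\rangle=\nu^2\ell$ and $\langle\mathbf z^2\rangle=\nu^2|\mathbf y|^2+\nu^4\ell^2$, where $0\le\ell\le3K/\zeta$. Expanding $\ln\phi=\langle\ln(\mathbf 1+\mathbf z)\rangle$, we get $\ln\phi\le\nu^2(\ell-|\mathbf y|^2/3)$ on $\mathbb Q$, and
$$\ln\phi=\nu^2\big(\ell-|\mathbf y|^2/2+o(1)\big)\qquad\text{if }|\mathbf y|^2=O(K).\tag{8}$$
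The initial design has $\ln\phi=\nu^2(11/2+o(1))>0$. By monotonicity, all iterates satisfy
$$0\le\ln\phi\le3hK,\qquad|\mathbf y|=O(\sqrt K).\tag{9}$$

Let $V=\sum_{i,j}\tilde w_{ij}(G_{ij}-1)^2$. Since $G_{ij}=\langle\boldsymbol\mu(\mathbf q^{(i,j)})/\boldsymbol\mu(\mathbf w)\rangle$ and $\sum\tilde w_{ij}G_{ij}=1$, the vector
$$\frac{\boldsymbol\mu(\mathbf w')}{\boldsymbol\mu(\mathbf w)}-\mathbf 1=\sum_{i,j}\tilde w_{ij}(G_{ij}-1)\Big(\frac{\boldsymbol\mu(\mathbf q^{(i,j)})}{\boldsymbol\mu(\mathbf w)}-\mathbf 1\Big)$$
has mean $V$. Its components are $O(\sqrt V/K)$ by the Cauchy–Schwarz inequality. So each iteration increases $\ln\phi$ by at least $V/2$.

Call an iteration *quiet* if $V\le h^2K^{-4}$. By (9), at most $6K^5/h$ iterations are not quiet.

*Step 2: the multipliers.* Let $\mathbf w$ be an iterate. Put
$$\kappa=\langle\mathbf 1/\boldsymbol\mu(\mathbf w)\rangle,\qquad\boldsymbol\xi=-(m\nu)^{-1}\mathbf U^\top(\mathbf 1/\boldsymbol\mu(\mathbf w)).$$
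By (9), $\mathbf 1/\boldsymbol\mu(\mathbf w)=\mathbf 1-\nu\mathbf U\mathbf y+O(\nu^2K)$. Hence $\kappa=1+o(1)$ and $\boldsymbol\xi=\mathbf y+o(1)$. For a vertex $\mathbf q=\mathbf q^{(i,j)}$, formula (3) gives exactly
$$G_{ij}-1=\nu^2\big[\kappa(\ell(\mathbf q)-\ell(\mathbf w))-\boldsymbol\xi^\top(\mathbf y(\mathbf q)-\mathbf y(\mathbf w))\big]=h\,\mathbf u^\top(\mathbf q-\mathbf w).\tag{10}$$
Here $u_{\mathsf a}=u_{\mathsf b}=0$ and $u_{\mathsf s}=-K\xi_1$. For even and odd $k$ we have $u_k=P_+(k)$ and $u_k=P_-(k)$, respectively, where
$$P_\pm(z)=3\kappa z\mp(\beta z^2+K^2\xi_2z)-K^3\xi_\pm,\qquad\beta=\xi_0+u_{\mathsf s}.\tag{11}$$
In particular, $P_+'+P_-'=6\kappa$.

On $[0,K]$, the polynomials $P_\pm$ and their derivatives are $O(K^{7/2})$. Thus $G_{ij}$ and $\Gamma_x$ are $1+O(K^{-9/2})$. From (1) and (10),
$$\Gamma_k-\Gamma_{\mathsf a}=h\eta_+u_k\ \ (k\text{ even}),\qquad\Gamma_k-\Gamma_{\mathsf b}=h\eta_-u_k\ \ (k\text{ odd}).$$

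*Step 3: the parabolas.* Starting from $L_\pm^{(0)}$, define
$$L_+^{(t+1)}=L_+^{(t)}+\frac{h}{\Gamma_{\mathsf a}}P_+,\qquad L_-^{(t+1)}=L_-^{(t)}+\frac{h\eta_-}{\bar\eta\,\Gamma_{\mathsf b}}P_-,$$
with the right-hand sides evaluated at $\mathbf w^{(t)}$. Linearizing $\ln(\Gamma_k/\Gamma_{\mathsf a})$ or $\ln(\Gamma_k/\Gamma_{\mathsf b})$ causes an error $O(h^2K^7)=O(h/K)$ per iteration. Therefore, at every time,
$$\begin{aligned}\ln(w_k/w_{\mathsf a})&=\eta_+L_+(k)+o(R)&&(k\text{ even}),\\ \ln(w_k/w_{\mathsf b})&=\bar\eta L_-(k)+o(R)&&(k\text{ odd}).\end{aligned}\tag{12}$$

All non-quiet iterations together change $R$, and the values and derivatives of $L_\pm$ on $[0,K]$, by $O(K^{17/2})=o(\Sigma)$. The same holds for any single iteration.

Let $\sigma_\pm=-L_\pm''/2$. If $\sigma_\pm>0$, call the maximizer of $L_\pm$ the *centre* of the class. Let $t^*\le\infty$ be the first time at which $\min(\sigma_+,\sigma_-)<R/10$.

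Suppose that $t<t^*$. In each class, take the two types nearest to the centre. At every other type of the class, $L_\pm$ is at least $4\sigma_\pm$ below its maximum over the class. By (12), those other types have weights $e^{-\Omega(K^9)}$, which are negligible in what follows.

By (9), each class has $\omega$-mass $1+O(K^{-5/2})$. After normalization, the two distributions have means that differ by $O(K^{-3/2})$. So $y_0$ is the variance of the even class minus that of the odd class, up to $o(1)$. Each variance is at most $1+o(1)$, whence
$$|y_0|\le1+o(1),\qquad\omega_{\mathsf s}=2+y_0+o(1).$$
By the choice of $\zeta$, the weights of $\mathsf a$, $\mathsf b$ and $\mathsf s$ are bounded away from zero.

*Step 4: quiet iterations before $t^*$.* Call a type *heavy* if its weight is at least $1/K$. Since $\tilde w_{ij}\ge w_iw_j$, at a quiet iteration $|G_{ij}-1|\le h/K$ for all heavy $i,j$. Comparing $G_{i\mathsf b}$ and $G_{\mathsf aj}$ with $G_{\mathsf{ab}}$ in (10) shows that $u_x=O(1/K)$ for every heavy $x$. In particular, $u_{\mathsf s}=o(1)$ and $\beta=y_0+o(1)$.

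Suppose that both classes had two heavy types. Then $P_+'$ and $P_-'$ would be $o(1)$ at the respective midpoints. These midpoints are integers of opposite parity at distance at most $2+o(1)$, hence at distance one. This gives $6\kappa\le2|\beta|+o(1)\le2+o(1)$, a contradiction.

Thus one class, the *donor*, has a single heavy type $k$, and its mean is $k+o(1)$. The other class, the *recipient*, has the same mean up to $o(1)$. It must therefore give weights $\omega=1/2+o(1)$ to the types $k-1$ and $k+1$. We say that the iteration is in *state* $k$; note that $k\ge1$.

In state $k$ we have $y_0=-(-1)^k+o(1)$. From (11),
$$P_{\rm rec}''=-2+o(1),\quad P_{\rm rec}'(k)=o(1),\quad P_{\rm don}''=2+o(1),\quad P_{\rm don}'(k)=6+o(1).$$
Both polynomials are $O(1)$ at $k$, so their coefficients of $z$ and $1$ are $O(K)$ and $O(K^2)$. By (11) and $u_{\mathsf s}=o(1)$, the numbers $\xi_1,\xi_2,\xi_\pm$ are $o(1)$, and so are $y_1,y_2,y_\pm$. Now (8) gives
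$$\ln\phi=\nu^2(6k-1/2+o(1)).\tag{13}$$
By monotonicity, the state never decreases.

For even $k$ we have $\eta_-/\bar\eta=1+\theta+o(1)$, and we put $\rho=1$. For odd $k$ we have $\eta_-/\bar\eta=1-\theta+o(1)$, and we put $\rho=1-\theta$. In both cases a quiet iteration in state $k$ changes
$$\sigma_{\rm don}\text{ by }-\rho h,\qquad\sigma_{\rm rec}\text{ by }(\rho+\theta)h,\qquad L_{\rm don}'(k)\text{ by }6\rho h,\tag{14}$$
each up to $o(h)$. Consequently, $\sigma_++\sigma_-=R+o(R)$ at all times $t\le t^*$.

Finally, in state $k\le K/2$ we have $w_{k+1}/w_{k-1}=1+o(1)$ and $w_{k+2}<w_k$. By (12),
$$L_{\rm rec}'(k)=o(R),\qquad L_{\rm don}'(k)\le2\sigma_{\rm don}+o(R).\tag{15}$$
So the recipient has centre $k+o(1)$, and the donor has centre at most $k+1+o(1)$. By Step 3, the relations (15) persist up to and including the next quiet iteration. If that iteration precedes $t^*$, its state is therefore $k$ or $k+1$.

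*Step 5: the time spent in each state.* Let $t_k$ be the first quiet iteration before $t^*$ in state $k$, with $t_k=\infty$ if there is none. We show by induction on $k\le K/2$ that $t_k<\infty$ and that, at time $t_k$,
$$\text{the donor has centre }k-1+o(1),\qquad f:=\sigma_{\rm don}/R\in[0.4,\,0.85].$$

Up to the first quiet iteration, the parabolas change by $o(\Sigma)$. That iteration therefore precedes $t^*$, and the even and odd centres are $1+o(1)$ and $o(1)$. Its state is a positive integer within $o(1)$ of a centre, so it equals $1$. Also $f=1/2+o(1)$. This proves the claim for $k=1$.

Assume the claim for $k$, and write $R_k=R(t_k)$ and $\vartheta=\theta/\rho\in[\theta,1/2]$. For $t_k\le t\le\min(t_{k+1},t^*)$ put $\lambda=\rho h(t-t_k)$. All earlier quiet iterations in this range are in state $k$. By (14),
$$R=R_k+\vartheta\lambda,\qquad\sigma_{\rm don}=fR_k-\lambda+o(R),\qquad L_{\rm don}'(k)=-2fR_k+6\lambda+o(R).$$
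Substituting into (15) gives
$$\lambda\le fR_k/2+o(R_k).\tag{16}$$

Hence $\sigma_{\rm don}/R$ stays between $0.18-o(1)$ and $0.85+o(1)$. Both $\sigma_+$ and $\sigma_-$ thus exceed $R/10$ throughout the range, which therefore does not contain $t^*$. By (16) the range is finite, so it ends at $t_{k+1}$.

At time $t_{k+1}$ the former donor is the recipient, with centre $k+1+o(1)$. This means that equality holds in (16). The former recipient is the new donor. It has centre $k+o(1)$ by (15), and its share of $R$ is
$$1-\frac f{2+\vartheta f}+o(1)\in[0.57,\,0.82].$$
This completes the induction. The errors do not accumulate, because the centres are obtained afresh from (15) and the last interval lies strictly inside $[0.4,0.85]$. We have also shown that
$$R_{k+1}=\big(1+\vartheta f/2+o(1)\big)R_k\ge(1+\theta/6)R_k.$$

*Step 6: conclusion.* For $k=\lfloor K/2\rfloor$,
$$t_k=\frac{R_k-2\Sigma}{\theta h}\ge\frac{2\zeta\Sigma K^8}{\theta}\big((1+\theta/6)^{k-1}-1\big)\ge\Sigma K^8e^{\gamma K}$$
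for a suitable $\gamma>0$. By (13) and monotonicity, $\ln\phi\le3K\nu^2$ up to time $t_k$.

On the other hand, consider the design with $\omega_{K-1}=1$, $\omega_{K-2}=\omega_K=1/2$, $\omega_{\mathsf s}=2+y_0$, and no weight on the other numbered types. By (8), it has $\ln\phi\ge(6K-7)\nu^2$. So the efficiency up to time $t_k$ is at most $\exp(-(3K-7)K^{-8})<1-K^{-7}$.

Every design that satisfies both inequality constraints has $\phi\le\operatorname{tr}\mathbf M/m\le1+o(1)$. The size constraint alone allows $\phi\ge(1+\max_x c_x)/2-o(1)$. The cost constraint alone allows $\phi\ge(1+1/\min_x c_x)/2-o(1)$. Hence both constraints bind.

For large $K$, all type weights in (4) are at least $e^{-\Sigma K^2}$. Taking $N_x=1$ proves (i).

For (ii), let $\mathbf w$ be the design (4) and let $N=\lceil e^{2\Sigma K^2}\rceil$. Take
$$N_i=\lceil Nw_i(\delta_i+\delta_{\mathsf b})/\delta_{\mathsf b}\rceil,\qquad N_j=\lceil Nw_j\rceil.$$
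The central design gives type $i$ the weight
$$\frac{N_i}{\sum_{i'}N_{i'}}\cdot\frac{\delta_{\mathsf b}}{\delta_i+\delta_{\mathsf b}},$$
and it divides the remaining weight in proportion to the numbers $N_j$. Since $\sum_iw_i(\delta_i+\delta_{\mathsf b})/\delta_{\mathsf b}=1$, its type weights agree with (4) up to factors $1+O(Ke^{-\Sigma K^2})$. The number of points is at most $2^m(2N+K+4)\le e^{3\Sigma K^2}$. ∎

### Proof of Theorem 3

First let $m=1$. In the setting of (2), take $H=2/\alpha$, $N=\lceil10He^{113H}\rceil$ and $\mathcal X_+=\{0,\dots,K\}$. Determine the costs and regressors by
$$\eta_k=\Big(1-\frac1{20H}\Big)\tau_k^{-3},\qquad v_0=1.1,\qquad v_{k+1}=v_k+\frac1{5\tau_k}.$$
Since $\sum_k1/\tau_k<1.82$, all $v_k$ are below $1.5$.

We have $f^2(0)=1+2H$ and $c_0\ge10H$, while $f^2(k)<2$ for $k\ge1$. So $f^2$ is maximal only at the expensive point $0$, and $f^2/c$ is maximal only at a cheap point. Hence both constraints bind.

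Let $t\le\tau_K$, and assume that $Hr\le1/10$ at all times before $t$. At those times, for $k<K$,
$$\frac{v_k+\eta_kHr}{v_{k+1}+\eta_{k+1}Hr}\le1-\frac1{15\tau_k}.$$
Initially $p_k/p_{k+1}=\eta_k/\eta_{k+1}\le e^{3\tau_k}$. Thus (2) gives
$$\sum_{s<t}p_k^{(s)}\le\sum_{s\ge0}\min\big(1,e^{3\tau_k-s/(15\tau_k)}\big)\le1+45\tau_k^2+15\tau_k\le61\tau_k^2.$$
It follows that
$$\sum_{s<t}\sum_kp_k^{(s)}\eta_k\le61\sum_{k<K}\frac1{\tau_k}+\frac t{\tau_K^3}\le113.$$
Because all $v_k\ge1$, formula (2) yields $r^{(t)}\le e^{113H}/N\le1/(10H)$.

By induction this bound holds for all $t\le\tau_K$. So $\phi(\mathbf w^{(t)})\le1.6$, whereas $\phi(\mathbf w^*)\ge v_0+\eta_0H>H$. The efficiency is below $1.6/H<\alpha$.

For general $m$, replace each point $x$ by $m$ points with cost $c_x$ and regressors $f(x)\mathbf e_1,\dots,f(x)\mathbf e_m$. The central design and all iterates divide the weight of $x$ equally among these points. The criterion is divided by $m$, and the numbers $G_{ij}$ and the efficiencies are unchanged. ∎

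## References

[1] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm, (Doubly) exponential lower bounds for follow the regularized leader in potential games, arXiv:2601.23248.

[2] C.-N. Chu, Y.-H. Li, Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework, arXiv:2610.16335.

[3] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang, A near-optimal algorithm for approximating the John ellipsoid, Conference on Learning Theory (2019).

[4] I. Csiszár, G. Tusnády, Information geometry and alternating minimization procedures, Statistics & Decisions, Suppl. 1 (1984) 205–237.

[5] R. Harman, E. Benková, Barycentric algorithm for computing D-optimal size- and cost-constrained designs of experiments, Metrika 80 (2017). Journal version of [7].

[6] R. Harman, Multiplicative methods for computing D-optimal stratified designs of experiments, J. Statist. Plann. Inference 146 (2014) 82–94.

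[7] R. Harman, E. Benková, Approximate D-optimal experimental design with simultaneous size and cost constraints, arXiv:1408.2698. Section and theorem numbers refer to this version, rather than to [5].

[8] L. G. Khachiyan, Rounding of polytopes in the real number model of computation, Math. Oper. Res. 21 (1996) 307–320.

[9] I. Panageas, N. Patris, S. Skoulakis, V. Cevher, Exponential lower bounds for fictitious play in potential games, arXiv:2310.02387.

[10] Y. Yu, Strict monotonicity and convergence rate of Titterington's algorithm for computing D-optimal designs, arXiv:1001.3859.

[11] Y. Yu, D-optimal designs via a cocktail algorithm, Stat. Comput. 21 (2011) 475–481.

[12] R. Zhao, The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones, arXiv:2207.13198.
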